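# Random Quadratic Forms with Adaptive Means: Sharp Limits for the Smallest Singular Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding Gaussian noise to a fixed matrix makes its smallest singular value at least as large, in order, as that of the noise alone. In smoothed contextual bandits the matrix is not fixed: an adversary chooses the mean of each row from the unit ball after seeing the earlier rows. We determine what this adaptivity costs. For an $n\times p$ matrix with noise level $\sigma\le1$, where $\sigma$ and $k=n-p+1$ are fixed, the worst-case smallest singular value is $p^{-\alpha+o(1)}$ with
$$\alpha=\frac1{2\left(1-(1-\sigma^2)^k\right)},$$
whereas fixed means give $\alpha=1/2$. For square matrices with $\sigma^2=1/p$, the worst case is $2^{-p}$ up to polynomial factors. We prove two-sided bounds for all $n\ge p$. They show that recovering the independent-row bound takes $(1+o(1))\sigma^{-2}\log\log(\sigma^2p)$ extra rows when $p^{-1/2}\ll\sigma\ll1$, and order $p\log(2/(\sigma^2p))$ extra rows when $\sigma\le p^{-1/2}$.

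## 1 Introduction

Uniform lower bounds on a random quadratic form $\|Xu\|^2$ underlie the analysis of least squares, restricted isometry and condition numbers. For an $n\times p$ standard Gaussian matrix, the minimum over unit vectors is of order $(\sqrt n-\sqrt{p-1})^2\asymp k^2/n$, where $k=n-p+1$. The lower bound extends to independent sub-Gaussian entries [13]. For Gaussian entries it also survives the addition of any fixed matrix [14, 2]; see [7] for estimates that depend on the shift.

Banerjee, Gu, Sivakumar and Wu [1] ask how much independence such bounds need. They state the chaos bound of [9], with unchanged order, for a class of dependent processes, and they remark that a deterministic mean may be added. Their adaptive example is the smoothed contextual bandit model of Kannan et al. [8]. With one context per round, its design matrix has rows
$$\tilde x_t=\tilde\mu_t+\sigma g_t,\qquad \|\tilde\mu_t\|\le1,\quad g_t\sim N(0,I_p),\tag{1}$$
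where $\tilde\mu_t$ may depend on the earlier rows. Corollary 4 of [1] concerns the centered rows, but the learner regresses on the rows (1). It is therefore natural to ask whether the independent-row bounds extend to adaptive means.

The known positive results require $n$ to be at least a large multiple of $p$. The analysis in [8] takes a number of rows polynomial in $1/\sigma$. The follow-up [17] builds on [1] and states a burn-in time that does not depend on $\sigma$. The martingale small-ball method [16] shows that order $p\log(2+1/(\sigma^2p))$ rows suffice. For several other problems, adaptive smoothed adversaries are little stronger than oblivious ones [6]. The lower bounds for adaptive covariates in [10, 3] concern self-normalized sums with unperturbed covariates. We know of no earlier result that separates adaptive from fixed means for the smallest singular value in (1).

In this paper we show that the extension fails, and we find the size of the failure. A square matrix can be made exponentially ill-conditioned even when the noise in each row is as long as its mean. For fixed $\sigma$ and $k$ we find the exact exponent, which departs from the oblivious value precisely when $\sigma<1$. In our examples the centered matrix has i.i.d. Gaussian entries, so no improvement of a bound for centered processes can remove the loss.

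There are two kinds of implications (Section 4). First, the smoothed condition number bound of Sankar, Spielman and Teng [14] has no analogue for adaptively chosen rows. Second, we obtain the number of rows after which adaptivity costs only a constant factor. For the bandit design, this number must grow with $\log(1/\sigma)$, whichever rule selects the contexts.

The analysis has two parts. The adversary shrinks $k$ eigenvalues one after another, on a schedule that allows for the ground lost by those it has left. For the converse, we show that under any adversary the ordered eigenvalues obey a deterministic budget constraint, and we solve the resulting allocation problem. The key estimate extends the Gaussian test vector of [14, 2] to high moments of Gram determinants of test frames. The allocation problem resembles the cup game of [5]. The last rows are handled by Gaussian mixtures, in the spirit of [4, 12], and one construction for small $\sigma$ uses successive refinement as in the feedback code of [15]. Section 3 outlines the argument, and the longer proofs are in the appendices.

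**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $P_E$ for orthogonal projection onto $E$, and $A^+$ for the pseudoinverse. The matrix $A+z$ means $A+zI$. Fix $\delta\in(0,1/2)$. Positive constants $c,C$ may depend on $\delta$ and may change between lines; $C_\varepsilon$ may also depend on $\varepsilon$. Proofs discard a bounded number of events of probability $O(\delta)$, after which $\delta$ is rescaled. For $0<\gamma\le1$, put
$$\psi_k(\gamma)=\frac{(1-\gamma)^k}{1-(1-\gamma)^k}\le\frac1{e^{k\gamma}-1}\le\frac1{k\gamma}.$$

## 2 Setup and Preliminaries

Let $n\ge p\ge2$ and $k=n-p+1$. Divide (1) by $\sigma$ and put $\rho=\sigma^{-2}$. The rows become $x_t=\mu_t+g_t$, where, for a filtration $(\mathcal F_t)$:

- **(AM-1)** $\mu_t$ is $\mathcal F_{t-1}$-measurable and $\|\mu_t\|^2\le\rho$;
- **(AM-2)** $g_t\sim N(0,I_p)$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$.

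An *adversary* is a choice of $(\mu_t)$. Let $X_t$ be the matrix of the first $t$ rows, and let $V_t=X_t^TX_t$.

For $t\le p$, the kernel of $V_t$ almost surely has dimension $j_t=p-t$. Write $\lambda_1(t)\le\dots\le\lambda_t(t)$ for its positive eigenvalues. Their reciprocals $\theta_i(t)$ are the eigenvalues of $\Theta_t=(X_tX_t^T)^{-1}$, and we set $\theta_i(t)=0$ for $i>t$. By interlacing, $\theta_i(t)$ is nondecreasing in $t$.

**Definition 1 (Loss).** The loss of a design is
$$L=\log\frac{k^2/n}{\lambda_{\min}(V_n)}.$$
The *worst-case loss* $\mathcal L(n,p,\rho)$ is the supremum over adversaries of the median of $L$.

We often use the Poisson representation of the noncentral chi-squared law:
$$y\sim N(\nu,I_d)\quad\Longrightarrow\quad\|y\|^2\sim\chi^2_{d+2\eta},\qquad\eta\sim\mathrm{Poisson}(\|\nu\|^2/2).\tag{2}$$
In particular, $\|y\|^2$ stochastically dominates $\chi_d^2$, and $\mathbb E\|y\|^{-2}\le1/(d-2)$ for $d\ge3$.

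For comparison, we recall the argument of [14, 2] that fixed means cause no loss.

**Proposition 1.** *If the means are deterministic, of any length, then $L\le C$ with probability at least $1-\delta$.*

*Proof:* For a fixed unit vector $w$, the number $1/(w^TV_n^{-1}w)$ is the squared distance from $X_nw$ to the independent subspace $X_n(w^\perp)$. It therefore dominates $\chi_k^2$. Take an independent $g\sim N(0,I_p)$, with first coordinate $g^{(1)}$, and let $q=k/4$. Then
$$\mathbb E\lambda_{\min}(V_n)^{-q}\;\mathbb E|g^{(1)}|^{2q}\le\mathbb E(g^TV_n^{-1}g)^q\le\mathbb E(\chi_p^2)^q\;\mathbb E(\chi_k^2)^{-q}.$$
Stirling's formula gives $\mathbb E\lambda_{\min}(V_n)^{-q}\le(Cn/k^2)^q$, and Markov's inequality finishes the proof. ∎

Our adversaries use the following device. Suppose that a subspace $E_s$ and vectors $a_1,\dots,a_i$, all known at time $s$, satisfy $u^TV_su=\sum_l\langle a_l,u\rangle^2$ for $u\in E_s$. For $t>s$, put $E_t=E_{t-1}\cap x_t^\perp$. Each step almost surely lowers the dimension by one, and
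$$\operatorname{tr}(P_{E_t}V_t)=\sum_{l\le i}\|P_{E_t}a_l\|^2.\tag{3}$$
If $\dim E_n=1$, this quantity at $t=n$ bounds $\lambda_{\min}(V_n)$ from above. The adversary *pushes* $a_l$ at time $t$ by taking $\mu_t$ of length $\sqrt\rho$ along $P_{E_{t-1}}a_l$.

**Lemma 1.** *Let $\dim E=d\ge2$, let $x\sim N(\mu,I_p)$ with $\|\mu\|^2\le\rho$, and let $E'=E\cap x^\perp$. For every vector $a$,*
$$\mathbb E\|P_{E'}a\|^2\le\Big(1-\frac1{d+\rho}\Big)\|P_Ea\|^2.$$
*If $\mu$ has length $\sqrt\rho$ and is parallel to $P_Ea$, then*
$$\mathbb E\|P_{E'}a\|^2\le\Big(1-\frac1d\Big)\Big(1+\frac\rho{d+2}\Big)^{-1}\|P_Ea\|^2.$$

*Proof:* Put $y=P_Ex$, $\nu=P_E\mu$ and $r=P_Ea$. Then $\|P_{E'}a\|^2=\|r\|^2-\langle r,y\rangle^2/\|y\|^2$. By symmetry and (2), the matrix $\mathbb E[yy^T/\|y\|^2]$ has eigenvalue $\phi_d=\mathbb E(d+2\eta)^{-1}$ on $E\cap\nu^\perp$. Along $\nu$ its eigenvalue is $1-(d-1)\phi_d\ge\phi_d$. Jensen's inequality gives $\phi_d\ge1/(d+\rho)$, which proves the first bound.

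In the second case the exact factor is $(d-1)\phi_d$. The identity $\mathbb E[2\eta f(\eta)]=\rho\,\mathbb Ef(\eta+1)$ gives $d\phi_d+\rho\phi_{d+2}=1$. Since $\phi_{d+2}\ge d\phi_d/(d+2)$, the second bound follows. ∎

With zero means, the first bound applies with $\rho=0$. Running from dimension $d$ down to dimension $1$ then multiplies the expectation of (3) by at most $1/d$.

## 3 Main Results

### 3.1 Warm-up: Square Matrices

**Proposition 2.** *Let $n=p$ and $\Lambda=\prod_{d=1}^p(1+\rho/d)$. Some adversary has $\mathbb E\lambda_{\min}(V_p)\le(1+\rho)^3/\Lambda$. Every adversary has $\lambda_{\min}(V_p)\ge c/(p(1+\rho)^2\Lambda)$ with probability at least $1-\delta$.*

*Proof:* Take $\mu_1=0$, $a_1=x_1$ and $E_1=\mathbb R^p$, and push $a_1$ at every later step. By (3) and Lemma 1,
$$\mathbb E\lambda_{\min}(V_p)\le p\prod_{d=2}^p\Big(1-\frac1d\Big)\Big(1+\frac\rho{d+2}\Big)^{-1}\le\frac{(1+\rho)^3}\Lambda.$$

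For the converse, let $F_t=1+\operatorname{tr}\Theta_t$. Block inversion gives
$$F_t-F_{t-1}=\frac{1+x_t^TV_{t-1}^+x_t}{\|P_{\ker V_{t-1}}x_t\|^2}.$$
Given $\mathcal F_{t-1}$, the numerator and denominator are independent, and the numerator has mean at most $(1+\rho)F_{t-1}$. Hence
$$\mathbb EF_{p-2}\le\prod_{d=3}^p\Big(1+\frac{1+\rho}{d-2}\Big)\le p\Lambda.$$
With probability at least $1-\delta$, each of the last two steps multiplies $F$ by at most $C(1+\rho)$. Finally, $1/\lambda_{\min}(V_p)\le F_p$. ∎

For $\rho=p$ we have $\Lambda=\binom{2p}p$, so the worst-case smallest singular value is $2^{-p}$ up to polynomial factors. For fixed $\rho$ the two bounds differ by a factor of order $p$, and they say nothing about $k>1$. The next two subsections address both points. In them, $1\le\rho\le p$ and
$$T=\log(p/\rho).$$

### 3.2 The Lower Bound on the Loss

The $k-1$ rows after time $p$ can repair $k-1$ small eigenvalues, so the adversary has to prepare $k$ of them. Starting each one from a single row, as above, would be wasteful. The next lemma shows that eigenvalues of order $j_t^2/p$ are always available, whatever the adversary has done so far.

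**Lemma 2.** *There is a constant $C_1\ge1$ such that, for every adversary, with probability at least $1-\delta$,*
$$\lambda_k(t)\le C_1j_t^2/p\qquad\text{for all $t$ with }\ C_1(k+\rho)\le j_t\le p/8.$$

By Lemma 1, a term of (3) decreases like $j_t$ when left alone, and like $j_t^{1+\rho}$ when pushed. Measure it against $j_t^2/p$, on the time scale $\log(p/j_t)$. A pushed term then gains at rate $\rho-1$, and a neglected term loses at rate $1$. Our adversary pushes $k$ terms in turn, for geometrically decreasing lengths of time, so that all finish at the same level. Appendix A proves Lemma 2 and the resulting bound.

**Theorem 1.** *For $1\le\rho\le p$, some adversary has, with probability at least $1-\delta$,*
$$L\ge T\,\psi_k(1/\rho)-C(1+\rho/k).$$
*With zero means, $L\ge-C$ with the same probability.*

### 3.3 The Upper Bound on the Loss

The converse rests on four lemmas. For $A\succeq0$ and $z>0$, define the following sums over the positive eigenvalues of $A$:
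$$\Phi(A,z)=\sum_{\lambda>0}\log\Big(1+\frac z\lambda\Big),\qquad N(A,z)=\sum_{\lambda>0}\frac z{z+\lambda}\le\Phi(A,z).$$
The first lemma controls these soft counts of small eigenvalues. In Lemmas 3 and 6, the matrix $A$ is known before the new rows arrive, and the statements are conditional on that time.

**Lemma 3.** *Let $\dim\ker A=j\ge j'\ge3$. Let $A'$ be $A$ plus the sum of $x_tx_t^T$ over the next $j-j'$ rows. For every $\zeta>0$,*
$$\log\mathbb E\,e^{\Phi(A',\,\zeta(j'-2))}\le\Phi(A,\zeta(j-2))+\zeta j+\rho\log\frac{j-2}{j'-2}.$$

The second lemma is the main estimate. It bounds each ordered eigenvalue by its natural growth times a share of one common budget. The shares are nonnegative, so progress on one eigenvalue cannot later be transferred to another.

**Lemma 4.** *Let $0\le s<t<p$, with $j_t\ge8$ and $j_s\le e^\Delta j_t$, and let $z>0$. Condition on $\mathcal F_s$ and suppose that $z+N(V_s,z)\le j_t$. With probability at least $1-2e^{-j_t/8}$, there are $b_i\ge0$ such that*
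$$\sum_ib_i\le\rho(\Delta+2),\qquad\theta_i(t)\le e^{\Delta+6+b_i}\big(\theta_i(s)+1/z\big)\quad\text{for all }i.$$

The third lemma solves the resulting allocation problem.

**Lemma 5.** *Let $a>0$ and $0<\gamma<1$. Suppose that nonnegative numbers $e_i(r),b_i(r)$ satisfy $e_i(0)=0$ and, for $0\le r<M$,*
$$e_i(r+1)\le\big(e_i(r)-a+b_i(r)\big)_+,\qquad\sum_ib_i(r)\le a/\gamma.$$
*Then $\min_{i\le l}e_i(M)\le aM\psi_l(\gamma)$ for every $l\ge1$.*

The fourth lemma handles the last rows, including those after time $p$.

**Lemma 6.** *Let $\dim\ker A=j\ge1$, $k'\ge1$ and $m=j+k'-1$. Let $A'$ be $A$ plus the sum of $x_tx_t^T$ over the next $m$ rows. For $0<z\le z_*$ and $Q>0$,*
$$\mathbb P\Big(\lambda_{\min}(A')\le z,\ \frac{\det(A'+z_*)}{\det(A+z_*)}\le Q\Big)^2\le2Qe^{\Phi(A,z_*)}\Big(\frac{2ez_*}m\Big)^m\Big(\frac z{z_*}\Big)^{k'}.\tag{4}$$
*Consequently, with probability at least $1-\delta$,*
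$$k'\log\frac{z_*}{\lambda_{\min}(A')}\le C\big(z_*+j+\rho+\Phi(A,z_*)\big).\tag{5}$$

Appendix B proves these lemmas and combines them as follows.

**Theorem 2.** *For $1\le\rho\le p$ and $0<\varepsilon<1/2$, every adversary has, with probability at least $1-\delta$,*
$$L\le T\,\psi_k\Big(\frac{1-\varepsilon}\rho\Big)+C_\varepsilon\Big(1+\frac{\rho\log(2+T)}k\Big).$$

### 3.4 The Main Result

**Theorem 3.** *Let $n\ge p\ge2$, $k=n-p+1$ and $\rho=\sigma^{-2}$.*

*(a) If $1\le\rho\le p$ and $T=\log(p/\rho)$, then for every $0<\varepsilon<1/2$,*
$$T\psi_k\Big(\frac1\rho\Big)-C\Big(1+\frac\rho k\Big)\le\mathcal L(n,p,\rho)\le T\psi_k\Big(\frac{1-\varepsilon}\rho\Big)+C_\varepsilon\Big(1+\frac{\rho\log(2+T)}k\Big).$$

*(b) If $\rho\ge p$, then*
$$c\,\frac pk\log\frac{2\rho}p-C\le\mathcal L(n,p,\rho)\le C\,\frac pk\log\frac{2\rho}p+C.$$

*More precisely, $L$ satisfies the lower bounds for some adversary, and the upper bounds for every adversary, with probability at least $1-\delta$.*

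*Proof:* Part (a) is Theorems 1 and 2. The lower bound in (b) is proved in Appendix A.3.

For the upper bound, note that $\mathbb E\operatorname{tr}V_n\le2n\rho$. Markov's inequality and the arithmetic–geometric mean inequality give $\det(V_n+n)\le n^p(C\rho/p)^p$ with probability at least $1-\delta$. Apply (4) with $A=0$, $z_*=m=n$ and $Q=(C\rho/p)^p$. Outside an event of probability $O(\delta)$,
$$kL\le k\log\frac n{\lambda_{\min}(V_n)}\le p\log\frac{C\rho}p+Cn.$$
Since $n\le p+k$, this proves (b). ∎

By Proposition 1, the corresponding loss for fixed means is bounded by a constant for all $n,p,\rho$. Everything beyond a constant in Theorem 3 is therefore due to adaptivity.

## 4 Implications of the Main Results

### 4.1 Smoothed Singular Values with Adaptive Rows

**Corollary 1 (Exact exponent).** *Fix $k\ge1$, $\sigma>0$ and $\varepsilon>0$, and put*
$$\alpha=\frac1{2\left(1-(1-\sigma^2)_+^k\right)}.$$
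*Let $s_{\min}$ be the smallest singular value of the $(p+k-1)\times p$ matrix with rows (1). For all large $p$, some adversary has $s_{\min}\le C_{k,\sigma}\,p^{-\alpha}$, and every adversary has $s_{\min}\ge p^{-\alpha-\varepsilon}$, each with probability at least $1-\delta$.*

*Proof:* For $\sigma\le1$, use Theorem 3(a), the continuity of $\psi_k$, and the identity $2\alpha=1+\psi_k(\sigma^2)$. For $\sigma>1$, every adversary is also admissible with $\rho=1$, so Theorem 2 applies. Zero means give the other bound, by Theorem 1. ∎

For square matrices the exponent is $\max(1,\sigma^{-2})/2$. It exceeds $1/2$ as soon as a mean may be longer than the standard deviation of a single noise coordinate, although the noise vector is about $\sqrt p$ times longer than that.

### 4.2 The Number of Rows That Removes the Loss

**Corollary 2.** *Consider any sequence of parameters, and fix $0<\varepsilon<1$.*

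*(a) Suppose that $\sigma\to0$ and $\sigma^2p\to\infty$, and put $k_*=\sigma^{-2}\log\log(\sigma^2p)$. Then $\mathcal L$ stays bounded if $k\ge(1+\varepsilon)k_*$, and tends to infinity if $k\le(1-\varepsilon)k_*$.*

*(b) Suppose that $\sigma^2p\le1$. Then $\mathcal L$ stays bounded if and only if $k=\Omega\big(p\log(2/(\sigma^2p))\big)$.*

*Proof:* Part (b) is immediate from Theorem 3(b). In (a), $k_*=\rho\log T$ and $T\to\infty$. If $k\ge(1+\varepsilon)k_*$, apply Theorem 3(a) with $\varepsilon/(1+\varepsilon)$ in place of $\varepsilon$. The main term is at most $T/(T-1)$, and the error term is bounded.

If $k\le(1-\varepsilon)k_*$, put $y=-k\log(1-1/\rho)=(1+o(1))k/\rho$. Then
$$\psi_k(1/\rho)=\frac1{e^y-1}\ge e^{-y}\max(1,1/y).$$
Eventually $Te^{-y}\ge T^{\varepsilon/2}$, so $\mathcal L\ge(1+\rho/k)(cT^{\varepsilon/2}-C)\to\infty$. ∎

### 4.3 Contextual Bandits and Restricted Isometry

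In the full model of [8, 1], each round offers $K$ independently perturbed contexts. The learner selects one of them as the next row.

**Corollary 3.** *Let $n\ge2p$ and $\rho\ge p$. For every selection rule, Theorem 3(b) holds with constants that also depend on $K$.*

*Proof:* For the lower bound, give all contexts the mean prescribed by the second construction in Appendix A.3. That argument uses only moment bounds on the norms of noise submatrices. Selection changes these by factors depending on $K$.

For the upper bound, sum over the $K$ contexts. This multiplies the bound on $\mathbb E\operatorname{tr}V_n$ by $K$, and also the right side of (9) below. Hence (4) holds with $2eK^2$ in place of $2e$, and the proof of Theorem 3(b) applies. ∎

Thus, for fixed $K$ and $\sigma^2p\le1$, the Gram matrix of the selected contexts is guaranteed a smallest eigenvalue of order $\sigma^2n$ exactly from order $p\log(2/(\sigma^2p))$ rounds on. No burn-in time independent of $\sigma$ gives this guarantee for the untransformed design.

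The same obstruction applies to sparse vectors. Let $2\le s\le\min(p,\rho)$ and $n\ge2s$, and let the adversary play in the first $s$ coordinates. By Theorem 3(b), with probability at least $1-\delta$ there is an $s$-sparse unit vector $u$ with
$$\frac1n\|X_nu\|^2\le C(\sigma^2s)^{cs/n}.$$
A lower restricted isometry bound at the noise level therefore requires $n=\Omega\big(s\log(1/(\sigma^2s))\big)$.

## 5 Conclusions

Bounds of the independent-row order do not extend from fixed means to adaptive means. For the smallest singular value in the smoothed model, we have found the exact exponent at fixed noise and fixed $n-p$, the exponential rate for square matrices, and the number of rows that removes the loss. We have not determined the leading constant in Theorem 3(b), the exact exponent with several contexts per round, or the behavior under non-Gaussian noise. The results concern the design matrix and do not by themselves give a regret lower bound.

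## Appendix A: Constructions of the Adversary

### A.1 Proof of Lemma 2

We use a standard consequence of the Chevet–Gordon inequalities and Gaussian concentration [11, Chapter 3]. Let $G$ be a $j\times p$ standard Gaussian matrix and let $A\succeq0$. Each of the following bounds holds simultaneously for all unit $v$, except with probability at most $e^{-j/2}$:
$$\sqrt{\operatorname{tr}A-\|A\|}-2\sqrt{j\|A\|}\le\|A^{1/2}G^Tv\|\le\sqrt{\operatorname{tr}A}+2\sqrt{j\|A\|}.\tag{6}$$
We may assume $p\ge8C_1(k+\rho)$, since otherwise there is nothing to prove.

**Step 1: the trace beyond the first $k-1$ eigenvalues.** Choose $m\ge p/(10k)$ disjoint subsets $I$ of $\{1,\dots,\lfloor p/2\rfloor\}$, each of size $2k$. For $\lfloor p/2\rfloor\le t\le p$, let
$$E_t^I=\{x_r:r\le t,\ r\notin I\}^\perp,\qquad\Sigma_t^I=\sum_{l\in I}\|P_{E_t^I}x_l\|^2.$$
Then $\dim E_t^I=j_t+2k$, and the Schur complement formula gives $\Sigma_t^I=\operatorname{tr}(\Theta_t[I,I]^{-1})$.

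Let $\bar\Sigma_t$ be the average over the sets $I$. By Lemma 1, $\bar\Sigma_t/(j_t+2k+\rho)$ is a nonnegative supermartingale. Its initial mean is at most $2k(p+\rho)/(p/2+\rho)\le4k$. By the maximal inequality, with probability at least $1-\delta/2$ we have $\bar\Sigma_t\le24kj_t/\delta$ whenever $j_t\ge k+\rho$.

Let $\Theta_t^\flat$ be $\Theta_t$ with its $k-1$ largest eigenvalues replaced by zero. The block $\Theta_t^\flat[I,I]$ is positive semidefinite and differs from $\Theta_t[I,I]$ by a matrix of rank less than $k$. By Weyl's inequalities, its trace is at least the sum of the $k$ smallest eigenvalues of $\Theta_t[I,I]$. By Cauchy–Schwarz, that sum is at least $k^2/\Sigma_t^I$. Summing over $I$ and using convexity, we obtain on the event above
$$\omega_t:=\sum_{i\ge k}\theta_i(t)\ge\frac{mk^2}{\bar\Sigma_t}\ge\frac{\delta p}{240j_t}\qquad(k+\rho\le j_t\le p/2).\tag{7}$$

**Step 2: from the trace to $k$ eigenvalues.** Fix an integer $j$ with $k+\rho\le j\le p/4$. Put $s=p-2j$ and $t=p-j$, condition on $\mathcal F_s$, and write $\omega=\omega_s$. We claim that $\lambda_k(t)\le100j/\omega$ with probability at least $1-2e^{-j/2}$.

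If $\theta_k(s)\ge\omega/(100j)$, this follows from interlacing. Otherwise, let $A$ be $V_s^+$ with its $k-1$ largest eigenvalues replaced by zero. Then $\operatorname{tr}A=\omega$ and $\|A\|\le\omega/(100j)$.

Write the next $j$ rows as $Z=G+M$, where $M$ contains the means, and let $P=P_{\ker V_s}$. For $v\in\mathbb R^j$, the vector $w=(-\Theta_sX_sZ^Tv,\ v)\in\mathbb R^t$ satisfies
$$X_t^Tw=PZ^Tv,\qquad\|w\|^2\ge v^TZV_s^+Z^Tv\ge\|A^{1/2}Z^Tv\|^2.$$
By (6), with probability at least $1-2e^{-j/2}$, all unit $v$ satisfy
$$\|PG^Tv\|\le4\sqrt j,\qquad\|A^{1/2}G^Tv\|\ge\tfrac34\sqrt\omega.$$
Since $\|M\|_F^2\le j\rho$, there is a subspace of dimension at least $j-\rho\ge k$ on which $\|M^Tv\|\le\sqrt j\,\|v\|$. For unit $v$ in it, $\|X_t^Tw\|^2\le25j$ and $\|w\|^2\ge\omega/4$. The map $v\mapsto w$ is linear and injective, so the min–max principle proves the claim.

Apply the claim to all powers of two $j$ in $[C_1(k+\rho),p/4]$. For large $C_1$, the total failure probability is at most $\delta/2$. By (7), $\lambda_k(p-j)\le Cj^2/p$ at these times, with $C$ independent of $C_1$. Interlacing covers the intermediate times at the cost of a factor $4$. ∎

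### A.2 Proof of Theorem 1

Write $S_i(t)=\lambda_1(t)+\dots+\lambda_i(t)$. To *select $i$ directions* at time $s$, take orthonormal eigenvectors $v_l$ of $V_s$ for $\lambda_l(s)$, $l\le i$, and set
$$a_l=\sqrt{\lambda_l(s)}\,v_l,\qquad E_s=\ker V_s\oplus\operatorname{span}(v_1,\dots,v_i).$$
Then (3) applies, with $\dim E_t=j_t+i$. For $t\le p$, Ky Fan's minimum principle gives $S_i(t)\le\sum_l\|P_{E_t}a_l\|^2$.

If the adversary selects $k$ directions at time $s$ and uses zero means afterwards, then $\dim E_n=1$ and
$$\mathbb E[\lambda_{\min}(V_n)\mid\mathcal F_s]\le\frac{S_k(s)}{j_s+k}.\tag{8}$$

**Zero means.** If $k\le cp$ for a small $c$, apply Lemma 2 with $\rho=1$, and apply (8) with $j_s=\lceil C_1(k+1)\rceil$. Markov's inequality gives $\lambda_{\min}(V_n)\le Ck^2/p$. If $k>cp$, bound $\lambda_{\min}(V_n)$ by the squared norm of the first column, which has mean $n$. In both cases $L\ge-C$.

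Now put $J=\lceil C_1(k+\rho)\rceil$. If $J>p/8$, then $T\le\log(1+k/\rho)+C$, so $T\psi_k(1/\rho)\le1+C\rho/k$. Zero means then prove the theorem. Assume from now on that $J\le p/8$.

**The schedule.** Put $D_t=j_t+k+\rho+2$, $t_0=p-\lfloor p/8\rfloor$ and $t_k=p-J$. Define
$$T_0=\log\frac{D_{t_0}}{D_{t_k}},\qquad h=T_0\psi_k(1/\rho),\qquad\tau_i=(1-1/\rho)^i(h+T_0)-h.$$
Then $T_0=\tau_0\ge\dots\ge\tau_k=0$, and
$$\rho(\tau_{i-1}-\tau_i)=h+\tau_{i-1}.$$
For $0<i<k$, let $t_i$ be the first $t\ge t_0$ with $D_t\le e^{\tau_i}D_{t_k}$. Since $D_t\ge\rho$ decreases in unit steps, $|\log(D_{t_i}/D_{t_k})-\tau_i|\le1/\rho$.

The adversary uses zero means up to time $t_0$. For $i=1,\dots,k$, it selects $i$ directions at time $t_{i-1}$ and pushes $a_i$ up to time $t_i$. After time $t_k$ it uses zero means.

**Analysis.** Consider a step from $t$ to $t+1$ in phase $i$. By Lemma 1, every term of (3) is multiplied in expectation by at most $1-1/D_t=D_{t+1}/D_t$. The pushed term is multiplied by at most
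$$(1-1/D_t)(1-\rho/D_t)\le(D_{t+1}/D_t)^{1+\rho},$$
where we used Bernoulli's inequality. Therefore
$$\mathbb E\Big[\frac{S_i(t_i)}{D_{t_i}}\,\Big|\,\mathcal F_{t_{i-1}}\Big]\le\frac{S_{i-1}(t_{i-1})}{D_{t_{i-1}}}+\frac{\lambda_i(t_{i-1})}{D_{t_{i-1}}}\Big(\frac{D_{t_i}}{D_{t_{i-1}}}\Big)^\rho.$$
Let $\mathcal G_i\in\mathcal F_{t_{i-1}}$ be the event that $\lambda_k(t_l)\le C_1D_{t_l}^2/p$ for all $l<i$. These events decrease, and $\mathbb P(\mathcal G_k)\ge1-\delta$ by Lemma 2. On $\mathcal G_i$, the last term above is at most
$$\frac{CD_{t_k}}p\,e^{\tau_{i-1}-\rho(\tau_{i-1}-\tau_i)}=\frac{CD_{t_k}}p\,e^{-h}.$$
Multiply by $\mathbf 1_{\mathcal G_i}$, take expectations, and sum over the phases. Together with (8), this gives
$$\mathbb E\big[\mathbf 1_{\mathcal G_k}\lambda_{\min}(V_n)\big]\le Ck(k+\rho)e^{-h}/p.$$
Since $n\le2p$, Markov's inequality yields $L\ge h-\log(1+\rho/k)-C$.

Finally, $T_0\ge T-\log(1+k/\rho)-C$ and $\psi_k(1/\rho)\le\rho/k$. Hence $h\ge T\psi_k(1/\rho)-1-C\rho/k$, which proves the theorem. ∎

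### A.3 The Lower Bound in Theorem 3(b)

Let $\rho\ge p$, $d=p-1$ and $H=\log(2\rho/p)$.

**First construction: $k<d/2$.** Use zero means for the first $k$ rows. Take these rows as $a_1,\dots,a_k$, with $E_k=\mathbb R^p$. Push each of them $m=\lfloor d/(2k)\rfloor\ge p/(8k)$ times. The subspace still has dimension at least $p/2$; use zero means from then on. By Lemma 1,
$$\mathbb E\lambda_{\min}(V_n)\le2k\Big(1+\frac\rho{p+2}\Big)^{-m}.$$
Markov's inequality gives $L\ge c(p/k)H-\log(2p/k)-C$. Since $H\ge\log2$, the logarithm is absorbed by halving $c$ and enlarging $C$.

**Second construction: $k\ge d/2$.** Here $n\le3k$. Let $m=\lceil n/d\rceil$, so that $1\le m-1\le2k/d$, and put $q=(\rho/p)^{1/(2(m-1))}$. It suffices to achieve $\mathbb E\lambda_{\min}(V_n)\le Cn/q^2$, because then
$$L\ge2\log q-C\ge\frac p{4k}H-C'.$$
For $q<2$, zero means achieve this, by the bound through the first column. Assume $q\ge2$. Adding rows only increases $\lambda_{\min}$, so we may use $m$ full blocks of $d$ rows.

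Put $R_r=\sqrt p\,q^{r-1}\le\sqrt\rho$ for $1\le r\le m$, and fix a unit vector $u_0$. Let the rows of $O_r$ be an orthonormal basis of $u_{r-1}^\perp$. Block $r$ is $Z_r=R_rO_r+G_r$, where $G_r$ is the noise. After seeing it, choose a unit vector $u_r\in\ker Z_r$ with $\langle u_r,u_{r-1}\rangle\ge0$. Then
$$\|u_r-u_{r-1}\|\le\sqrt2\,\|O_ru_r\|\le\sqrt2\,\|G_r\|/R_r.$$
It follows that
$$\|Z_ru_m\|=\|Z_r(u_m-u_r)\|\le(R_r+\|G_r\|)\sum_{l>r}\frac{\sqrt2\,\|G_l\|}{R_l}.$$
Since $\mathbb E\|G_l\|^4\le Cp^2$, the Hölder and Minkowski inequalities give $\mathbb E\|Z_ru_m\|^2\le Cp/q^2$. Summing over the blocks and using $mp\le4n$ proves the claim. ∎

## Appendix B: Bounds for Every Adversary

### B.1 Proof of Lemma 3

Consider one row $x$, added to a matrix $A$ whose kernel has dimension $d\ge4$. Put $\ell^2=\|P_{\ker A}x\|^2$ and
$$Y=\sum_{\lambda>0}\frac z{z+\lambda}\langle x,v_\lambda\rangle^2,$$
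where the $v_\lambda$ are orthonormal eigenvectors of $A$. The update multiplies $\det(A+z)$ by $(z+\ell^2+Y)/z$. It multiplies the product of the positive eigenvalues by $\ell^2$, and it lowers the kernel dimension by one. Hence
$$e^{\Phi(A+xx^T,z)}=e^{\Phi(A,z)}\Big(1+\frac{z+Y}{\ell^2}\Big).$$
Given the past, $Y$ and $\ell$ are independent, $\mathbb EY\le N(A,z)+\rho$, and $\mathbb E\ell^{-2}\le1/(d-2)$.

Take $z=\zeta(d-3)$. As a function of $\log z$, $\Phi$ is convex with derivative $N$. Since $\log\frac{d-2}{d-3}\ge\frac1{d-2}$, we obtain
$$\log\mathbb Ee^{\Phi(A+xx^T,z)}\le\Phi(A,z)+\frac{z+N(A,z)+\rho}{d-2}\le\Phi(A,\zeta(d-2))+\zeta+\frac\rho{d-2}.$$
Iterating over $d=j,j-1,\dots,j'+1$ proves the lemma. ∎

### B.2 Proof of Lemma 4

Put $q=\lfloor j_t/4\rfloor\ge j_t/8$ and
$$\widetilde\Theta=(\Theta_s\oplus0)+z^{-1}I_t,\qquad A=\widetilde\Theta^{-1/2}\Theta_t\widetilde\Theta^{-1/2}.$$
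Let $\alpha_1\ge\dots\ge\alpha_t$ be the eigenvalues of $A$.

Fix $i\le t$. Let $G$ be a $t\times i$ standard Gaussian matrix independent of the whole process, and let $W=\widetilde\Theta^{-1/2}G$. Write $W_r$ for the first $r$ rows of $W$. The rows $w_r$ with $r>s$ are independent $N(0,zI_i)$ vectors, independent of $W_s$. Define
$$U_r=X_r^+W_r,\qquad\Gamma_r=U_r^TU_r=W_r^T\Theta_rW_r.$$
We bound $\mathbb E\det(\Gamma_t+z)^q$ from above and from below.

**The initial value.** The diagonal entries of $\Gamma_s$ are independent copies of $g^T\Pi g$, where $g$ is standard Gaussian and $\Pi=\Theta_s(\Theta_s+1/z)^{-1}$. Here $0\preceq\Pi\preceq I$ and $\operatorname{tr}\Pi=N(V_s,z)$. For $Y=z+g^T\Pi g$ and integers $1\le l\le q$, Gaussian integration by parts gives
$$\mathbb EY^l\le\big(z+\operatorname{tr}\Pi+2(l-1)\big)\,\mathbb EY^{l-1}\le10q\,\mathbb EY^{l-1}.$$
By Hadamard's inequality, $\mathbb E\det(\Gamma_s+z)^q\le(10q)^{qi}$.

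**One step.** Let $s<r\le t$. Put $P=P_{\ker V_{r-1}}$, $\ell=\|Px_r\|$ and $f=w_r-U_{r-1}^Tx_r$. The minimum-norm solution $U_r$ of $X_rU=W_r$ is $U_{r-1}+\ell^{-2}Px_rf^T$. Since $PU_{r-1}=0$,
$$\Gamma_r=\Gamma_{r-1}+ff^T/\ell^2.$$
Given $\mathcal F_{r-1}$ and $W_{r-1}$, the vector $f$ is Gaussian with covariance $\Gamma_{r-1}+z$ and is independent of $\ell$. Therefore
$$\det(\Gamma_r+z)=\det(\Gamma_{r-1}+z)\big(1+\|y\|^2/\ell^2\big),$$
where $y=(\Gamma_{r-1}+z)^{-1/2}f\sim N(\nu,I_i)$ and $\|\nu\|^2\le\|\mu_r\|^2\le\rho$.

Put $d=j_{r-1}$ and $\beta_d=q/(d-2q)\le1/2$. For independent central chi-squared variables, the negative moments of the beta law give
$$\mathbb E\Big(1+\frac{\chi_a^2}{\chi_d^2}\Big)^q=\prod_{l=1}^q\frac{d+a-2l}{d-2l}\le e^{a\beta_d}.$$
Since $\ell^2$ dominates $\chi_d^2$, representation (2) yields
$$\mathbb E\big(1+\|y\|^2/\ell^2\big)^q\le\exp\Big(i\beta_d+\frac\rho2(e^{2\beta_d}-1)\Big)\le\exp\big((i+\rho)(\beta_d+2\beta_d^2)\big).$$
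Over $j_t<d\le j_s$, we have $\sum\beta_d\le q(\Delta+\log2)$ and $2\sum\beta_d^2\le2q^2/(j_t-2q)\le q$. Consequently
$$\mathbb E\det(\Gamma_t+z)^q\le(10q)^{qi}e^{q(i+\rho)(\Delta+2)}.$$

**The final value.** We have $\Gamma_t=G^TAG$, and $G$ is independent of $A$. Keeping only the top $i$ eigenvectors of $A$ gives $\det\Gamma_t\ge\alpha_1\cdots\alpha_i(\det G')^2$, where $G'$ is an $i\times i$ standard Gaussian matrix independent of $A$. The variable $(\det G')^2$ is a product of independent $\chi_1^2,\dots,\chi_i^2$ variables, each with $q$-th moment at least $(2q/e)^q$. Thus
$$\mathbb E(\alpha_1\cdots\alpha_i)^q\le(5e)^{qi}e^{q(i+\rho)(\Delta+2)}.$$
Apply Markov's inequality with failure probability $e^{-qi}$, and sum over $i$. With probability at least $1-2e^{-q}$,
$$\sum_{l\le i}\log\alpha_l\le i(\Delta+6)+\rho(\Delta+2)\qquad\text{for all }i\le t.$$
On this event, $\sum_l(\log\alpha_l-\Delta-6)_+\le\rho(\Delta+2)$. Hence $A\preceq e^{\Delta+6}S$ for some $S\succeq I$ with $\log\det S\le\rho(\Delta+2)$, and so
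$$\Theta_t\preceq e^{\Delta+6}\,\widetilde\Theta^{1/2}S\widetilde\Theta^{1/2}.$$
The matrix $\widetilde\Theta^{1/2}S\widetilde\Theta^{1/2}$ dominates $\widetilde\Theta$. Its ordered eigenvalues are therefore $e^{b_i}(\theta_i(s)+1/z)$ with $b_i\ge0$. Taking determinants gives $\sum_ib_i=\log\det S$. ∎

### B.3 Proof of Lemma 5

Let $h=\min_{i\le l}e_i(M)$, and assume $h>0$. For $i\le l$, let $M-\tau_i$ be the last time at which $e_i$ vanishes. The total of $b_i$ over the last $\tau_i$ rounds is then at least $h+a\tau_i$.

Relabel so that $\tau_1\le\dots\le\tau_l\le M$. The budget of the last $\tau_i$ rounds gives $\sum_{m\le i}(h+a\tau_m)\le a\tau_i/\gamma$. Therefore
$$Y_i:=h+\gamma\sum_{m\le i}(h+a\tau_m)\le h+a\tau_i.$$
It follows that $Y_i-Y_{i-1}=\gamma(h+a\tau_i)\ge\gamma Y_i$, that is, $Y_{i-1}\le(1-\gamma)Y_i$. Hence
$$h=Y_0\le(1-\gamma)^l(h+aM),$$
which rearranges to the claim. ∎

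### B.4 Proof of Lemma 6

For every fixed $u\ne0$, whatever the mean,
$$\mathbb E\big[e^{-\langle x_t,u\rangle^2/2}\mid\mathcal F_{t-1}\big]\le\|u\|^{-1}.\tag{9}$$
Apply this to the $m$ rows and integrate over $u$:
$$\mathbb E\int\|u\|^me^{-u^T(A'+z)u/2}\,du\le(2\pi)^{p/2}\det(A+z)^{-1/2}.$$
If $\lambda_{\min}(A')\le z$, the law $N(0,(A'+z)^{-1})$ has variance at least $1/(2z)$ in some direction. The $m$-th absolute moment of a standard normal variable is at least $(m/e)^{m/2}$. On this event the integral is therefore at least
$$(2\pi)^{p/2}\det(A'+z)^{-1/2}\Big(\frac m{2ez}\Big)^{m/2}.$$
On the same event, comparing eigenvalues one by one gives
$$\det(A'+z)\le\frac{2z}{z_*}\det(A'+z_*),\qquad\det(A+z_*)\le\Big(\frac{z_*}z\Big)^je^{\Phi(A,z_*)}\det(A+z).$$
Since $m+1-j=k'$, these estimates together prove (4).

For (5), write $\Phi=\Phi(A,z_*)$. Each row multiplies the determinant regularized by $z_*$ by at most $1+x_t^T(A+z_*)^{-1}x_t$. This factor has conditional mean at most $1+(j+\Phi+\rho)/z_*$. So the determinant condition in (4) fails with probability at most $\delta$ for
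$$Q=\delta^{-1}\big(1+(j+\Phi+\rho)/z_*\big)^m.$$
Because $(ex/m)^m\le e^x$ for $x\ge0$, the right side of (4) is at most
$$2\delta^{-1}e^{3(z_*+j+\rho+\Phi)}(z/z_*)^{k'}.$$
Choosing $z$ to make this equal to $\delta^2$ proves (5). ∎

### B.5 Proof of Theorem 2

It suffices to prove the theorem with $(1-\varepsilon)^2$ in place of $1-\varepsilon$. Choose an integer $B\ge2$ such that $\Delta=\log B$ satisfies $(\Delta-7)/(\Delta+2)\ge1-\varepsilon$. Put
$$J=\lceil C_2(k+\rho(1+T))\rceil,$$
where $C_2\ge8B$ is a sufficiently large constant depending on $\varepsilon$ and $\delta$.

Suppose first that $J>p/2$. Since $\rho(1+T)=p(1+T)e^{-T}$, either $p\le C_\varepsilon k$ or $T\le C_\varepsilon$. In both cases $n\le C_\varepsilon(k+\rho)$. Then (5), with $A=0$ and $z_*=n$, gives $L\le C_\varepsilon(1+\rho/k)$. Assume from now on that $J\le p/2$.

**Step 1: the budget constraint.** Let $M$ be the least integer with $JB^M\ge p$. Then $M\Delta\le\log(Bp/J)\le T$. For $0\le r\le M$, put
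$$d_r=JB^{M-r},\qquad s_r=(p-d_r)_+,\qquad z_r=\frac{d_r^2}{16B^2p}\le\frac{d_r}{16B}.$$
Thus $s_0=0$, and $j_{s_r}=d_r$ for $r\ge1$.

For $r\ge1$, apply Lemma 3 with $A=0$ and $\zeta=d_r/(8B^2p)$. Since $z_r\le\zeta(d_r-2)$,
$$\log\mathbb Ee^{\Phi(V_{s_r},z_r)}\le\frac{d_r}{8B}+\rho(1+T)\le\frac{d_r}{4B}.$$
So, except with probability $e^{-d_r/(2B)}$,
$$z_r+N(V_{s_r},z_r)\le d_r/B.\tag{10}$$
For $r=0$, (10) holds because $V_0=0$.

By (10), Lemma 4 applies from $s_r$ to $s_{r+1}$ for each $r<M$. All the failure probabilities sum to at most $\delta$ when $C_2$ is large. Set $e_i(r)=\log\max(1,z_r\theta_i(s_r))$. Since $z_{r+1}=e^{-2\Delta}z_r$, Lemma 4 gives
$$e_i(r+1)\le\big(e_i(r)-(\Delta-7)+b_i(r)\big)_+,\qquad\sum_ib_i(r)\le\rho(\Delta+2).$$
These are the hypotheses of Lemma 5, with $a=\Delta-7$ and $\gamma=(1-\varepsilon)/\rho$.

Let $k'=\lceil\varepsilon k\rceil$ and $l=k-k'+1\ge(1-\varepsilon)k$. By Bernoulli's inequality, $(1-\gamma)^l\le(1-(1-\varepsilon)\gamma)^k$. The numbers $e_i(M)$ are nonincreasing in $i$, so Lemma 5 gives
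$$e_l(M)\le h:=T\psi_k\big((1-\varepsilon)^2/\rho\big).\tag{11}$$

**Step 2: discarding $l-1$ eigenvalues.** Let $s=s_M=p-J$. Let $A\preceq V_s$ be obtained by replacing the $l-1$ smallest positive eigenvalues of $V_s$ by zero. Its kernel has dimension $j=J+l-1\le2J$, and the number of remaining rows is $J+k-1=j+k'-1$. By (10) and (11),
$$\operatorname{tr}A^+=\sum_{i\ge l}\theta_i(s)\le\big(\theta_l(s)+1/z_M\big)N(V_s,z_M)\le C_\varepsilon e^hp/J.$$
Put
$$\zeta=ke^{-h}/p,\qquad j'=\lceil k+\rho\rceil+2\le j,\qquad z_*=\zeta(j'-2).$$
Then $k^2e^{-h}/p\le z_*\le j'$ and $\zeta j\le k$. Also
$$\Phi(A,\zeta(j-2))\le\zeta j\operatorname{tr}A^+\le C_\varepsilon k.$$
Add the next $j-j'$ rows to $A$, and call the result $A'$. Since $(j-2)/(j'-2)\le C_\varepsilon(1+T)$, Lemma 3 and Markov's inequality give, with probability at least $1-\delta$,
$$\Phi(A',z_*)\le C_\varepsilon\big(k+\rho\log(2+T)\big).$$

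**Step 3: the last rows.** Add the remaining $j'+k'-1$ rows to $A'$. The resulting matrix is dominated by $V_n$, so (5) gives
$$k'\log\frac{z_*}{\lambda_{\min}(V_n)}\le C_\varepsilon\big(k+\rho\log(2+T)\big).$$
Since $k'\ge\varepsilon k$ and $z_*\ge e^{-h}k^2/n$, we conclude that
$$L\le h+C_\varepsilon\Big(1+\frac{\rho\log(2+T)}k\Big).\qquad∎$$
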